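\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dob}{dob}

\begin{document}

\title[Hitting times under almost equitable partitions]{The worst-case error for hitting times under almost equitable partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a finite irreducible Markov chain, a target state, and a partition of the other states into $m$ blocks, such that the probabilities of moving to each block and to the target agree with those of the quotient chain up to a relative error $\varepsilon$. Suppose that both chains reach the target in mean time at most $H$, enter it with probability at most $\beta$ per step, and mix within time $t\le\infty$. We prove that their hitting times can be coupled with $L^1$ error at most a universal constant times
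$$H\min\{1,\beta t\}\cdot\min\{1,\varepsilon m,\varepsilon\sqrt t,\varepsilon\sqrt H\}.$$
For $0<\varepsilon<1$, $m\ge3$, $t,H\ge16$ and $\beta H\ge4$, this order is attained by weighted graphs, already for the expectations. The result corrects and strengthens a theorem of Ottolini. As an application, in a stochastic block model with fixed community proportions and fixed connection probabilities in $(0,1)$, the mean hitting times cluster around explicit values with a maximal error of order exactly $\sqrt{\log n/n}$.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{The Erd\H{o}s--R\'enyi case}
For two vertices $w\ne v$ of a connected graph $G=(V,E)$, write $T_{w,v}$ for the number of steps that simple random walk needs to go from $w$ to $v$. On a dense random graph with $n$ vertices $\E[T_{w,v}]$ has order $n$, and yet it can be predicted with a vanishing additive error. Ottolini and Steinerberger \cite{OS} discovered this for the Erd\H{o}s--R\'enyi graph with fixed edge probability $p\in(0,1)$. With the error term later obtained by Granet, Joos and Schrodt \cite{GJS}, who also treat much sparser graphs, the formula states that with high probability
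\begin{equation}\label{eq:er}
\E[T_{w,v}]=\frac{2|E|}{\deg v}-1+\frac1p\,1_{w\not\sim v}+\mathcal O\left(\sqrt{\frac{\log n}{n}}\right).
\end{equation}

Ottolini \cite{O} proposed a deterministic explanation. One groups together the vertices that behave alike with respect to $v$, and compares the walk with the walk on the quotient graph. The main theorem of \cite{O} bounds the error of this comparison.

In this paper we determine how large that error can be. Theorem \ref{thm:main} is an upper bound with no logarithmic loss and a smaller power of the mixing time. It needs neither reversibility nor mixing in one step. Theorem \ref{thm:sharp} shows that it is optimal in all five of its parameters at once, apart from the small parameter values excluded there. Theorem \ref{thm:avg} shows that, for reversible chains, averaging over a block multiplies the error bound by $\varepsilon m$.

\subsection{Stochastic block model}
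Fix $k\ge1$, proportions $\alpha_1,\dots,\alpha_k>0$ with sum one, and a symmetric matrix with entries $p_{ab}\in(0,1)$. Split $n$ vertices into communities $B_1,\dots,B_k$ with $|B_a|=\alpha_an+\mathcal O(1)$, and independently join each pair of vertices, one in $B_a$ and one in $B_b$, with probability $p_{ab}$.

L\"owe and Terveer \cite{LT} proved limit theorems for averaged hitting times in block models. For two symmetric communities, \cite{O} gives an analogue of \eqref{eq:er} with error $\mathcal O(\sqrt{\log^5n/n})$. It is suggested there that some of the logarithms may be unnecessary, while the factor $n^{-1/2}$ should be unavoidable. We confirm both points, for any fixed $k$. Put
$$
d_a=\sum_b\alpha_bp_{ab},\qquad \bar d=\sum_a\alpha_ad_a,\qquad M_{ab}=\frac{\alpha_bp_{ab}}{d_a},\qquad e_{ac}=\frac{\bar d}{d_ad_c}.
$$
For each $c$, let $(u_{ac})_{1\le a\le k}$ solve
\begin{equation}\label{eq:u}
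u_{ac}=1-e_{ac}+\sum_bM_{ab}\big(u_{bc}+(1-p_{bc})e_{bc}\big),\qquad \sum_bM_{cb}u_{bc}=0.
\end{equation}
We will see that this system has exactly one solution.

\begin{corollary}\label{cor:sbm}
For $k$, $(\alpha_a)$ and $(p_{ab})$ fixed as above, there are constants $c_0,C_0>0$ such that, with high probability, the following hold for every $c$ and every $v\in B_c$.
\begin{enumerate}
\item For every $a$ and every $w\in B_a\setminus\{v\}$,
$$
\left|\E[T_{w,v}]-\left(\frac{2|E|}{\deg v}-1+u_{ac}+e_{ac}1_{w\not\sim v}\right)\right|\le C_0\sqrt{\frac{\log n}{n}}.
$$
\item There are $w,w'\ne v$ in one community, both adjacent or both non-adjacent to $v$, with
$$
\big|\E[T_{w,v}]-\E[T_{w',v}]\big|\ge c_0\sqrt{\frac{\log n}{n}}.
$$
\end{enumerate}
\end{corollary}

For $k=1$ the first part is \eqref{eq:er}. For two equal communities, with probabilities $p$ inside and $q$ across, one finds
$$
e_{ac}=\frac2{p+q},\qquad u_{cc}=-\frac{(p-q)^2}{(p+q)^2},\qquad u_{ac}=\frac{p(p-q)^2}{q(p+q)^2}\quad(a\ne c),
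$$
which are the values in \cite{O}. By the second part, no other choice of $2k$ values, one for each of these classes of vertices, gives an error of smaller order.

\subsection{Related work}
When a partition is exactly equitable, the projected walk is a Markov chain \cite{KS} and the quotient gives the hitting times exactly; see \cite{AN} for recent applications. For inexact aggregation there are error bounds for transient distributions \cite{MS} and for reachability probabilities \cite{HTZ}, as well as a perturbation result for mean first passage times of Markov state models \cite[Proposition 6.3]{AWZ}.

The factors $\varepsilon m$ and $\varepsilon\sqrt t$ both have precedents for stationary distributions. O'Cinneide \cite{OC} showed that small entrywise relative errors are amplified at most linearly in the number of states. In our setting only the number of blocks enters, although the chain may have many more states. Lin, Liu and Smith \cite{LLS} and Lin, Smith and Zhao \cite{LSZ} showed that certain Gibbs samplers tolerate errors of about the inverse square root of their mixing time. The classical ideas behind our proofs are credited where they are used. No result of \cite{O} is needed.

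\section{Main result}
\subsection{Set-up}
Let $P$ be an irreducible transition matrix on a finite set $V$, with stationary distribution $\mu$, and let $(X_s)_{s\ge0}$ be the corresponding chain. Fix a partition of $V$ into nonempty blocks
$$V_0=\{v\},\ V_1,\dots,V_m,\qquad m\ge1,$$
and write $\Gamma(x)=i$ for $x\in V_i$. The quotient chain on $\{0,\dots,m\}$ is given by
$$
Q(i,j)=\frac1{\nu_i}\sum_{x\in V_i}\mu_xP(x,V_j),\qquad \nu_i=\mu(V_i).
$$
It is irreducible, with stationary distribution $\nu$. If $P$ is the walk on a weighted graph (loops are allowed), then $Q$ is the walk on the graph obtained by adding up the weights between blocks, as in \cite{O}.

We abbreviate $T_x=T_{x,v}$, write $T'_i$ for the hitting time of $0$ by the quotient chain started at $i$, and set $h(x)=\E[T_x]$ and $h'(i)=\E[T'_i]$. Hitting times are compared in the Wasserstein distance
$$
W_1(T,T')=\min_{\text{couplings}}\E|T-T'|=\sup_F\big|\E F(T)-\E F(T')\big|,
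$$
where $F$ ranges over $1$-Lipschitz functions. In particular, $W_1$ dominates the difference of the means. For a stochastic matrix $K$, let
$$\dob(K)=\max_{x,y}d_{\mathrm{TV}}\big(K(x,\cdot),K(y,\cdot)\big)$$
be its Dobrushin coefficient. It is submultiplicative and satisfies $\osc(Kf)\le\dob(K)\osc(f)$, where $\osc(f)=\max f-\min f$; see \cite[Chapter 4]{LP}.

\begin{assumption}\label{ass}
There are $\varepsilon\ge0$, $\beta\in(0,1]$, an integer $H\ge1$ and $t\in\{1,2,\dots\}\cup\{\infty\}$ with the following properties.
\begin{enumerate}
\item For all $0\le i,j\le m$ and $x\in V_i$,
$$|P(x,V_j)-Q(i,j)|\le\varepsilon\,Q(i,j).$$
\item We have $h\le H$, $h'\le H$, and $P(x,v)\le\beta$ for all $x\ne v$.
\item If $t<\infty$, then $\dob(P^t)\le\frac12$ and $\dob(Q^t)\le\frac12$.
\end{enumerate}
\end{assumption}

The first condition is implied by the one used in \cite{O}, namely
\begin{equation}\label{eq:strong}
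|P(x,V_j)-Q(i,j)|\le\varepsilon\min_{y\in V_i}P(y,V_j).
\end{equation}
The second is that of \cite{O}, where the bounds $H$ and $\beta$ are written as $K_1|V|$ and $K_2/|V|$. The third is empty for $t=\infty$. Every row of $Q$ is a mixture of projected rows of $P$, so $\dob(Q)\le\dob(P)$. Consequently,
\begin{equation}\label{eq:onestep}
\dob(P)\le\lambda<1\quad\text{implies (3) with}\quad t=\lceil(1-\lambda)^{-1}\rceil.
\end{equation}

\subsection{Main result}
The bound is a product of two factors, built from
$$
\Lambda=H\min\{1,\beta t\},\qquad \eta=\varepsilon\min\{m,\sqrt t,\sqrt H\}.
$$
The quantity $\Lambda$ controls how much the hitting time depends on the starting point. The quantity $\eta$ controls how much of this dependence the quotient can miss.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, under Assumption \ref{ass}, for all $1\le i\le m$ and $w\in V_i$,
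$$
\big|\E[T_w]-\E[T'_i]\big|\le W_1(T_w,T'_i)\le C\Lambda\min\{1,\eta\}.
$$
If $\eta\le10^{-3}$, the condition on $\dob(Q^t)$ is not needed.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $0<\varepsilon<1$ and $0<\beta\le1$. Let $m\ge3$, $H\ge16$ and $t\ge16$ be integers, with $t=\infty$ allowed, and suppose that $\beta H\ge4$. Then there is a connected weighted graph, with a partition into $\{v\}$ and at most $m$ other blocks, that satisfies Assumption \ref{ass}, condition \eqref{eq:strong}, and $\dob(P)\le1-4/\min\{t,H\}$, and in which two vertices $w,w'$ of one block have
$$
\E[T_w]-\E[T_{w'}]\ge\frac1{2000}\,\Lambda\min\{1,\eta\}.
$$
\end{theorem}

In this range, therefore, no approximation that is constant on blocks has a better worst case than Theorem \ref{thm:main}, up to a constant factor.

To compare with \cite{O}, recall that Theorem 1 there bounds $|h(w)-h'(i)|$ on weighted graphs by
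\begin{equation}\label{eq:old}
\frac{16K_1K_2\,\varepsilon}{\log^2\lambda}\,\log^2\left(\varepsilon\frac{K_2}{|V|}(1-\sqrt\lambda)\right),
\end{equation}
where $\lambda$ is a one-step mixing parameter. If $\dob(P)\le\lambda$, then Theorem \ref{thm:main} and \eqref{eq:onestep} give, with a universal constant $C'$,
\begin{equation}\label{eq:new}
W_1(T_w,T_i')\le C'\,\frac{K_1K_2}{1-\lambda}\,\min\left\{1,\ \varepsilon m,\ \frac{\varepsilon}{\sqrt{1-\lambda}}\right\}.
\end{equation}
The squared logarithm involving $|V|$ has disappeared. As $\lambda\to1$, the power of $(1-\lambda)^{-1}$ drops from $2$ to $3/2$, and to $1$ if $m$ is bounded. Theorem \ref{thm:sharp}, with $t=\lfloor4/(1-\lambda)\rfloor$, $H$ large and $\beta=K_1K_2/H$, shows that \eqref{eq:new} is optimal as a function of $\varepsilon\in(0,1)$, $m\ge3$, $\lambda\ge3/4$ and the product $K_1K_2\ge4$.

The pairwise form of the mixing condition matters here. As printed, \cite{O} asks only that $\max_xd_{\mathrm{TV}}(P(x,\cdot),\mu)\le\lambda$, and under that hypothesis \eqref{eq:old} can fail. Take disjoint cliques on $2n$ and $3n$ vertices, join a new vertex $v$ to all of them, and let $m=1$. One may take $\varepsilon=1/2$, $K_1=1$ and $K_2=3$. The maximal distance to $\mu$ after one step tends to $9/13$, so $\lambda=3/4$ is admissible and \eqref{eq:old} is $\mathcal O(\log^2n)$. However, $h$ equals $2n$ on one clique and $3n$ on the other.

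Our last result uses neither mixing nor a bound on the hitting times. Let
$$\omega=\max_i\max_{x,y\in V_i}|h(x)-h(y)|.$$

\begin{theorem}\label{thm:avg}
If $P$ is reversible and satisfies part (1) of Assumption \ref{ass}, then for all $1\le i\le m$,
$$
\Big|\frac1{\nu_i}\sum_{x\in V_i}\mu_xh(x)-h'(i)\Big|\le\varepsilon m\,\omega.
$$
Consequently $\max_x|h(x)-h'(\Gamma(x))|\le(1+\varepsilon m)\,\omega$.
\end{theorem}

Under all of Assumption \ref{ass}, Theorem \ref{thm:main} gives $\omega\le2C\Lambda\eta$. For reversible chains the error in the block averages is then quadratic in $\varepsilon$.

\section{Main ingredients}
We work under Assumption \ref{ass}, and write $N=\min\{t,H\}$ and $I_s=\Gamma(X_s)$. Thus $\eta=\varepsilon\min\{m,\sqrt N\}$. Note that $Q(i,0)\le\beta$ for $i\ne0$. Also $\beta H\ge1$, since $\PP(T_x>s)\ge(1-\beta)^s$ for $x\ne v$. The first-step equations, together with Kac's formula $1/\mu_v=1/\nu_0$ for the mean return times, give
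\begin{equation}\label{eq:kac}
h-Ph=1-\mu_v^{-1}1_{\{v\}},\qquad h'-Qh'=1-\mu_v^{-1}1_{\{0\}}.
\end{equation}

For a function $\phi$ on $\{0,\dots,m\}$, define its residual on $V$ by
$$
R\phi(x)=\sum_j\big(P(x,V_j)-Q(\Gamma(x),j)\big)\phi(j).
$$
The operator $R$ annihilates constants, and the definition of $Q$ shows that
\begin{equation}\label{eq:mean}
\sum_{x\in V_i}\mu_xR\phi(x)=0\qquad\text{for every }i.
\end{equation}
For $x\in V_i$ and any real $c$, part (1) of the assumption yields
\begin{equation}\label{eq:R}
|R\phi(x)|\le\varepsilon\sum_jQ(i,j)|\phi(j)-c|.
\end{equation}
Finally, for any sequence $(\phi_s)$ of such functions,
\begin{equation}\label{eq:mart}
\phi_s(I_s)-\sum_{l<s}\Big[(Q\phi_{l+1}-\phi_l)(I_l)+R\phi_{l+1}(X_l)\Big]
\end{equation}
is a martingale in the filtration of $X$. This does not require $(I_s)$ to be a Markov chain.

\subsection{A variation lemma}
Bounding the residual separately at each of $N$ steps would cost a factor $\varepsilon N$. The next lemma reduces this to $\eta$. Its first case adapts the classical fact that a bounded martingale has expected variation $\mathcal O(\sqrt N)$ over $N$ steps; see \cite{MZ}. Its second case is a discrete Tanaka argument, applied at $m+1$ moving levels.

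\begin{lemma}\label{lem:var}
Suppose that $\eta\le1/8$. Let $f_0,\dots,f_N$ be functions on $\{0,\dots,m\}$, and put $b_s=Qf_{s+1}-f_s$. Let $x\in V$ and $S>0$ satisfy
$$
\max_s\|f_s\|_\infty\le S,\qquad\sum_{s<N}\|f_{s+1}-f_s\|_\infty\le S,\qquad\E_x\sum_{s<N}|b_s(I_s)|\le S.
$$
Then
$$\E_x\sum_{s<N}|Rf_{s+1}(X_s)|\le16\,\eta S.$$
\end{lemma}

\begin{proof}
Set
$$
a_s(i)=\sum_jQ(i,j)\big|f_{s+1}(j)-Qf_{s+1}(i)\big|,\qquad Z=\E_x\sum_{s<N}a_s(I_s).
$$
If $\chi$ is $\ell$-Lipschitz on $[-S,S]$, then \eqref{eq:R} with $c=\chi(Qf_{s+1}(i))$ gives
\begin{equation}\label{eq:lip}
|R(\chi\circ f_{s+1})(X_s)|\le\varepsilon\ell\,a_s(I_s).
\end{equation}
Taking $\chi$ to be the identity, we see that it suffices to prove $Z\le16S\min\{m,\sqrt N\}$.

Suppose first that $\sqrt N\le m$, so that $\varepsilon\sqrt N\le1/8$. Let $\phi_s=f_s^2$. A variance dominates the square of the mean absolute deviation, hence
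$$
Q\phi_{s+1}-\phi_s\ge a_s^2+(Qf_{s+1})^2-f_s^2\ge a_s^2-2S|b_s|.
$$
Take expectations in \eqref{eq:mart} at time $N$, and use \eqref{eq:lip} with $\ell=2S$. This gives
$$
S^2\ge\E_x\sum_{s<N}a_s(I_s)^2-2S^2-2\varepsilon SZ\ge\frac{Z^2}N-2S^2-2\varepsilon SZ.
$$
Thus $y=Z/(S\sqrt N)$ satisfies $y^2\le3+y/4$, and so $Z\le2S\sqrt N$.

Suppose now that $m<\sqrt N$, so that $\varepsilon(m+1)\le1/4$. Let
$$\phi_s(i)=\sum_{l=0}^m|f_s(i)-f_s(l)|\in[0,2mS].$$
For each $l\ne i$, Jensen's inequality gives
$$
\sum_jQ(i,j)|f_{s+1}(j)-f_{s+1}(l)|\ge|f_s(i)-f_s(l)|-|b_s(i)|-\|f_{s+1}-f_s\|_\infty.
$$
For $l=i$ the left side is at least $a_s(i)/2$, because $\E|Y-\E Y|\le2\E|Y-c|$ for any random variable $Y$ and constant $c$. Summing over $l$,
$$
Q\phi_{s+1}-\phi_s\ge\tfrac12a_s-m\big(|b_s|+\|f_{s+1}-f_s\|_\infty\big).
$$
Moreover, $\phi_{s+1}$ is an $(m+1)$-Lipschitz function of $f_{s+1}$. By \eqref{eq:mart} and \eqref{eq:lip},
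$$
2mS\ge\tfrac12Z-2mS-\varepsilon(m+1)Z\ge\tfrac14Z-2mS.
$$
Hence $Z\le16mS$.
\end{proof}

\subsection{Reduction to a short time window}
The hitting time may be much larger than $N$. Since residuals are centred, only windows of length $N$ need to be estimated. The argument is a time-dependent form of the Poisson equation method of perturbation theory, which goes back to Schweitzer \cite{Sch}. Below, $T$ denotes the hitting time of $v$ by $X$.

\begin{lemma}\label{lem:window}
Let $(r_s)_{s\ge0}$ be functions on $V$ with $\mu$-mean zero. Suppose that $\E_x\sum_{s<N}|r_{l+s}(X_s)|\le A$ for all $x\in V$ and $l\ge0$. Then, for every $w\in V$,
$$\Big|\E_w\sum_{s<T}r_s(X_s)\Big|\le6A.$$
\end{lemma}

\begin{proof}
Suppose that $N=H$. Markov's inequality and the Markov property give $\PP_w(T>2Hj)\le2^{-j}$. Splitting time into intervals of length $2H$, we obtain
$$\E_w\sum_{s<T}|r_s(X_s)|\le\sum_{j\ge0}2^{-j}\cdot2A=4A.$$

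Suppose that $N=t$. A function $g$ with $\mu$-mean zero satisfies
$$\|P^sg\|_\infty\le\osc(P^sg)\le2^{1-\lfloor s/t\rfloor}\|g\|_\infty.$$
Since $\|r_s\|_\infty\le A$, the series $\Psi_l=\sum_{s\ge0}P^sr_{l+s}$ converges absolutely. Group its terms as
$$
\Psi_l=\sum_{j\ge0}P^{jt}g_j,\qquad g_j=\sum_{s<t}P^sr_{l+jt+s}.
$$
Each $g_j$ has mean zero and $\|g_j\|_\infty\le A$. Therefore $\|\Psi_l\|_\infty\le A+\sum_{j\ge1}2^{1-j}A=3A$.

Since $\Psi_l=r_l+P\Psi_{l+1}$, the process $\Psi_s(X_s)+\sum_{l<s}r_l(X_l)$ is a martingale with bounded increments. As $\E_wT<\infty$, optional stopping gives
$$\E_w\sum_{s<T}r_s(X_s)=\Psi_0(w)-\E_w\Psi_T(v),$$
and the claim follows.
\end{proof}

\subsection{Dependence on the starting point}
Define
$$
\Sigma=\max_{x,y\ne v}W_1(T_x,T_y),\quad\Sigma'=\max_{i,j\ne0}W_1(T'_i,T'_j),\quad\Delta=\max_{x\ne v}W_1(T_x,T'_{\Gamma(x)}).
$$
To bound $\Sigma$ we let the walk mix and pay for the chance of an early hit, as is done for expectations in \cite{OS,GJS}. We also use the standard comparison with a quasi-stationary start; see, e.g., \cite{AB}.

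\begin{lemma}\label{lem:spread}
We have $\Sigma\le8\Lambda$, $\Sigma'\le8\Lambda$ and $\Delta\le2(\Sigma+\Sigma')$. Only the second inequality uses the condition on $\dob(Q^t)$.
\end{lemma}

\begin{proof}
If $\beta t>1$, then $\Sigma\le2H=2\Lambda$. Suppose that $\beta t\le1$, so that $t\le1/\beta\le H$. Fix a $1$-Lipschitz function $F$ and a state $x_0\ne v$. Put $U(y)=\E F(t+T_y)$ for $y\ne v$, and $U(v)=U(x_0)$. Then $\osc(U)\le\Sigma$, and $|U(y)-F(s)|\le t+H\le2H$ for all $y$ and all $0\le s\le t$. For $x\ne v$, the Markov property at time $t$ gives
$$
|\E F(T_x)-P^tU(x)|=\big|\E_x\big[(F(T)-U(X_t))1_{T\le t}\big]\big|\le2H\beta t=2\Lambda.
$$
Since $\osc(P^tU)\le\Sigma/2$, taking the supremum over $F$ yields $\Sigma\le4\Lambda+\Sigma/2$. This proves the first inequality. The second follows by the same argument for $Q$.

By the Perron--Frobenius theorem, the restriction of $P$ to $V\setminus\{v\}$ has a left eigenvector that is a probability distribution. The hitting time $T_*$ from this initial distribution is geometric on $\{1,2,\dots\}$. By convexity, $W_1(T_x,T_*)\le\Sigma$ for all $x\ne v$. Define $T_*'$ in the same way for $Q$.

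We have $P(v,v)=Q(0,0)<1$. By \eqref{eq:kac}, the number $(\mu_v^{-1}-1)/(1-P(v,v))$ is both a convex combination of the values $h(x)$, $x\ne v$, and a convex combination of the values $h'(i)$, $i\ne0$. Hence $|\E T_*-\E T_*'|\le\Sigma+\Sigma'$. Two geometric laws are stochastically ordered, so their $W_1$ distance is the absolute difference of their means. The triangle inequality finishes the proof.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Lemma \ref{lem:spread} gives $\Delta\le32\Lambda$, which settles the case $\eta>10^{-3}$ with $C=32000$. From now on $\eta\le10^{-3}$, and we do not use the condition on $\dob(Q^t)$.

Fix a $1$-Lipschitz function $F$, and set
$$\Phi_s(i)=\E F(s+T_i'),\qquad r_s=R\Phi_{s+1}.$$
Then $\Phi_s(0)=F(s)$, $|\Phi_s-F(s)|\le h'\le H$ and $|\Phi_{s+1}-\Phi_s|\le1$. Also $Q\Phi_{s+1}(i)=\Phi_s(i)$ for $i\ne0$. With $\phi_s=\Phi_s$, the martingale \eqref{eq:mart} has bounded increments. Stopping it at $T$ gives
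$$
\E F(T_w)-\E F(T'_{\Gamma(w)})=\E_w\sum_{s<T}r_s(X_s).
$$
Each $r_s$ has $\mu$-mean zero by \eqref{eq:mean}. Shifting the index of $r_s$ by $l$ amounts to replacing $F$ with $F(l+\cdot)$, which is again $1$-Lipschitz. So Lemma \ref{lem:window} shows that
\begin{equation}\label{eq:A}
\Delta\le6A,\qquad\text{where}\quad A=\sup_F\max_x\E_x\sum_{s<N}|r_s(X_s)|.
\end{equation}
We estimate $A$ with Lemma \ref{lem:var}, distinguishing two cases.

\smallskip
\emph{Case 1: $\beta t>1$.} Here $\Lambda=H$. Take $f_s=\Phi_s-F(s)$, so that
$$r_s=Rf_{s+1},\qquad|f_s|\le h'\le H,\qquad|f_{s+1}-f_s|\le2.$$
For $i\ne0$ we have $|b_s(i)|=|F(s)-F(s+1)|\le1$, while $|b_s(0)|\le Qh'(0)=\mu_v^{-1}-1$. By \eqref{eq:kac},
$$
|b_s(I_s)|\le1+\mu_v^{-1}1_{X_s=v}=2+(Ph-h)(X_s).
$$
The last term telescopes in expectation, so $\E_x\sum_{s<N}|b_s(I_s)|\le2N+H\le3H$. Lemma \ref{lem:var} applies with $S=3H$, and \eqref{eq:A} gives $\Delta\le288\,\eta\Lambda$.

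\smallskip
\emph{Case 2: $\beta t\le1$.} Here $N=t$ and $\Lambda=\beta HN\ge N$. We treat the value at the target separately, by writing
$$
\Phi_s=f_s+\Phi_s(1)+\gamma_s1_{\{0\}},\qquad\gamma_s=F(s)-\Phi_s(1).
$$
Thus $f_s(0)=0$, and $f_s(i)=\Phi_s(i)-\Phi_s(1)$ for $i\ne0$. We have
$$|\gamma_s|\le H,\qquad|f_s|\le\Sigma',\qquad|f_{s+1}-f_s|\le2.$$
For $i\ne0$, the identity $Q\Phi_{s+1}(i)=\Phi_s(i)$ gives
$$
|b_s(i)|=\big|\Phi_s(1)-\Phi_{s+1}(1)-\gamma_{s+1}Q(i,0)\big|\le1+\beta H\le2\beta H.
$$
At the target, $|b_s(0)|\le(1-P(v,v))\Sigma'$.

The quantity $(1-P(v,v))\,\E_x\sum_{s<N}1_{X_s=v}$ is the expected number of departures from $v$ in the first $N$ steps. Departures exceed entrances by at most one, so it is at most $1+\beta N\le2$. Altogether,
$$\E_x\sum_{s<N}|b_s(I_s)|\le2\Lambda+2\Sigma',$$
and Lemma \ref{lem:var} applies with $S=2\Lambda+2\Sigma'$.

Now $r_s=Rf_{s+1}+\gamma_{s+1}R1_{\{0\}}$. The function $R1_{\{0\}}$ vanishes at $v$, and its absolute value is at most $\varepsilon\beta$ elsewhere. Since $\varepsilon\le\eta$,
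$$
A\le32\eta(\Lambda+\Sigma')+\varepsilon\beta HN\le\eta(33\Lambda+32\Sigma').
$$
The triangle inequality and Lemma \ref{lem:spread} give $\Sigma'\le\Sigma+2\Delta\le8\Lambda+2\Delta$. Inserting this in \eqref{eq:A},
$$\Delta\le1734\,\eta\Lambda+384\,\eta\Delta.$$
As $\Delta<\infty$ and $\eta\le10^{-3}$, we conclude that $\Delta\le3000\,\eta\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
The graph has two vertices whose hitting times differ by an amount of order $\Lambda$. They are joined by two paths with opposite small drifts, and the partition identifies these paths.

\begin{proof}
With $N=\min\{t,H\}\ge16$, put
$$
\theta=\frac4N,\quad b=\min\{\beta,\theta\},\quad K=\frac{bH}2,\quad L=\min\left\{\Big\lfloor\frac{m-1}2\Big\rfloor,\Big\lfloor\frac{\sqrt N}4\Big\rfloor\right\},\quad\rho=1+\varepsilon.
$$
The hypotheses imply $L\ge1$ and
\begin{equation}\label{eq:par}
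b\le\theta\le\tfrac14,\quad K\ge2,\quad\theta L^2\le\tfrac14,\quad\varepsilon L\ge\tfrac18\eta,\quad\frac b\theta\ge\tfrac14\min\{1,\beta t\}.
\end{equation}

\emph{The graph.} The vertices are $v,y,z$ and the pairs $(\sigma,l)$ with $\sigma=\pm1$ and $l$ an integer with $|l|<L$. We call the latter path vertices, and we identify $(\sigma,-L)$ with $y$ and $(\sigma,L)$ with $z$. Let $\zeta>0$ be small. Weights of parallel edges are added.
\begin{itemize}
\item The edges $vy$ and $vz$ have weight $b$, and $yz$ has weight $\theta$.
\item For $-L\le l<L$, the edge between $(\sigma,l)$ and $(\sigma,l+1)$ has weight $\zeta\rho^{\sigma l}$.
\item Each path vertex has one more edge to $z$, called its shortcut, which carries a fraction $\theta$ of the total weight at that path vertex.
\item Loops at $y$ and $z$ bring their total weights to $1$ and $K$. This is possible for small $\zeta$.
\end{itemize}
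The blocks are $\{v\}$, $\{y\}$, $\{z\}$ and the pairs $\{(+1,l),(-1,l)\}$ for $|l|<L$. There are $2L+1\le m$ blocks besides $\{v\}$.

From a path vertex the walk takes the shortcut with probability $\theta$. Otherwise it moves from level $l$ to $l+\sigma$ with probability $\rho/(1+\rho)$, and to $l-\sigma$ with probability $1/(1+\rho)$. The probabilities of entering a given block from the two vertices of a pair therefore differ by a factor of at most $\rho$, and \eqref{eq:strong} follows.

For small $\zeta$, every vertex moves to $z$ with probability at least $\theta$. Thus $\dob(Q)\le\dob(P)\le1-\theta$, which gives part (3) of Assumption \ref{ass} because $t\ge N$. Also $P(x,v)\le b\le\beta$ for all $x$.

\smallskip
\emph{The hitting times.} As $\zeta\to0$, both $P$ and $Q$ converge to chains in which the target is accessible from every state. The mean hitting times then converge too, and we compute in the limit. With $D=h(z)-h(y)$, the first-step equations read
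$$b\,h(y)-\theta D=1,\qquad b\,h(z)+\theta D=K,$$
and the same equations hold in the quotient. By \eqref{eq:par},
\begin{equation}\label{eq:D}
D=\frac{K-1}{b+2\theta}\ge\frac{bH}{12\theta}\ge\frac\Lambda{48}.
\end{equation}
In particular $h(y)\le h(z)\le K/b=H/2$. In either chain the paths are left in mean time at most $1/\theta\le H/4$. All limiting mean hitting times are thus at most $3H/4$, and part (2) of Assumption \ref{ass} holds for small $\zeta$.

Let $w=(+1,0)$ and $w'=(-1,0)$. Let $\pi_+$ and $\pi_-$ be the probabilities that the walks started there leave their paths at $y$. The reflection $l\mapsto-l$ exchanges the two level processes, so the two exit times have the same law. Hence
$$h(w)-h(w')=(\pi_--\pi_+)D.$$
A trajectory from level $0$ to level $-L$ has $L$ more down-steps than up-steps. Comparing its probabilities on the two paths gives $\pi_-=\rho^L\pi_+$.

By reflection again, $\pi_-+\pi_+$ is the probability of exiting without using a shortcut. In the absence of shortcuts, the mean exit time is the gambler's ruin duration
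$$
L\,\frac{\rho^L-1}{\rho^L+1}\cdot\frac{\rho+1}{\rho-1}=L\,\frac{\tanh(\frac L2\log\rho)}{\tanh(\frac12\log\rho)}\le L^2.
$$
So $\pi_-+\pi_+\ge1-\theta L^2\ge3/4$. Using $\rho^L\ge1+\varepsilon L$ and \eqref{eq:par},
$$
\pi_--\pi_+=(\pi_-+\pi_+)\frac{\rho^L-1}{\rho^L+1}\ge\frac34\cdot\frac{\varepsilon L}{2+\varepsilon L}\ge\frac{\min\{1,\eta\}}{32}.
$$
Together with \eqref{eq:D}, this gives $h(w)-h(w')\ge\Lambda\min\{1,\eta\}/1536$ in the limit. Any sufficiently small $\zeta>0$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:avg}}
We combine the Aubin--Nitsche duality argument from the theory of finite elements (see \cite{Ci}) with the fact that an electrical current has no cycles.

\begin{proof}
Let $g=h-h'\circ\Gamma$. By \eqref{eq:kac},
\begin{equation}\label{eq:g}
g(v)=0,\qquad g-Pg=Rh'.
\end{equation}
Since $Q$ is irreducible, there is a function $\psi$ with $\psi-Q\psi=\nu_i^{-1}1_{\{i\}}-\nu_0^{-1}1_{\{0\}}$, the right side having $\nu$-mean zero. In the inner product of $L^2(\mu)$,
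$$
\frac1{\nu_i}\sum_{x\in V_i}\mu_xg(x)=\big\langle(\psi-Q\psi)\circ\Gamma,g\big\rangle=\big\langle\psi\circ\Gamma-P(\psi\circ\Gamma),g\big\rangle+\langle R\psi,g\rangle.
$$
By reversibility and \eqref{eq:g}, the first term on the right equals $\langle\psi\circ\Gamma,Rh'\rangle$, which is zero by \eqref{eq:mean}. In the second term, \eqref{eq:mean} allows us to subtract from $g$ the midpoint of its range on each block. Then \eqref{eq:R} gives
$$
|\langle R\psi,g\rangle|\le\frac{\varepsilon\omega}2\sum_{l,j}|J(l,j)|,\qquad J(l,j)=\nu_lQ(l,j)\big(\psi(l)-\psi(j)\big).
$$
The quotient is reversible, so $J$ is antisymmetric. By the choice of $\psi$ it is a unit flow from $i$ to $0$. It is acyclic, because $\psi$ strictly decreases along every edge with positive flow. Hence it is a convex combination of directed simple paths from $i$ to $0$, each with at most $m$ edges. The sum over ordered pairs is therefore at most $2m$.

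This proves the first claim. The second follows because $h(x)$ is within $\omega$ of its block average.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sbm}}
\begin{proof}
Write $\delta=\sqrt{\log n/n}$. Implicit constants depend only on $k$, $(\alpha_a)$ and $(p_{ab})$.

\smallskip
\emph{The linear system.} The matrix $M$ is positive and stochastic, with stationary distribution $(\alpha_ad_a/\bar d)_a$. Under this distribution, the inhomogeneous term of the first equation in \eqref{eq:u} has mean
$$1-\sum_a\frac{\alpha_ad_a}{\bar d}\,p_{ac}e_{ac}=0.$$
That equation is thus solvable, uniquely up to an additive constant. The second equation fixes the constant.

\smallskip
\emph{Checking the assumption.} Given $v\in B_c$, let $V_{(a,1)}$ and $V_{(a,0)}$ consist of the neighbours and the non-neighbours of $v$ in $B_a\setminus\{v\}$. Thus $m=2k$. The size of each of these blocks is binomial, and so is the number of neighbours that a given $w\ne v$ has in it. By Hoeffding's inequality and a union bound, with high probability all these numbers are within $\mathcal O(n\delta)$ of their means, for all $v$ and $w$. On this event, for $w\in V_{(a,\sigma)}$,
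\begin{equation}\label{eq:rows}
\begin{aligned}
P(w,V_{(b,1)})&\approx M_{ab}p_{bc},& P(w,V_{(b,0)})&\approx M_{ab}(1-p_{bc}),& P(w,v)&\approx\frac{\sigma}{nd_a},\\
P(v,V_{(b,1)})&\approx M_{cb},&\deg w&\approx nd_a,&\frac1{\mu_v}&\approx\frac{n\bar d}{d_c},
\end{aligned}
\end{equation}
where $\approx$ means equality up to a factor $1+\mathcal O(\delta)$, and $1/\mu_v=2|E|/\deg v$. The entries of $Q$ obey the same estimates, so we may take $\varepsilon=\mathcal O(\delta)$ and $\beta=\mathcal O(1/n)$.

From any state, both chains reach the target within two steps with probability at least a constant times $1/n$. Hence $H=\mathcal O(n)$. Any two vertices have a linear number of common neighbours, so $\dob(P)$ is bounded away from $1$, and $t=\mathcal O(1)$ by \eqref{eq:onestep}. Thus $\Lambda=\mathcal O(1)$, and Theorem \ref{thm:main} gives $h=h'\circ\Gamma+\mathcal O(\delta)$.

\smallskip
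\emph{Proof of (1).} For $j\ne0$ put $\tilde h_j=h'(j)-(\mu_v^{-1}-1)$. Equation \eqref{eq:kac} becomes
$$
\sum_{j\ne0}Q(0,j)\tilde h_j=0,\qquad\tilde h_i=1-Q(i,0)(\mu_v^{-1}-1)+\sum_{j\ne0}Q(i,j)\tilde h_j\quad(i\ne0).
$$
The first identity and Lemma \ref{lem:spread} show that $|\tilde h_j|\le\Sigma'=\mathcal O(1)$. Inserting \eqref{eq:rows}, we obtain $\sum_bM_{cb}\tilde h_{(b,1)}=\mathcal O(\delta)$ and
$$
\tilde h_{(a,\sigma)}=1-\sigma e_{ac}+\sum_bM_{ab}\big(p_{bc}\tilde h_{(b,1)}+(1-p_{bc})\tilde h_{(b,0)}\big)+\mathcal O(\delta).
$$
It follows that $\tilde h_{(a,0)}=\tilde h_{(a,1)}+e_{ac}+\mathcal O(\delta)$, and then that $(\tilde h_{(a,1)})_a$ solves \eqref{eq:u} up to $\mathcal O(\delta)$. The linear part of \eqref{eq:u} is injective and does not depend on $n$. Therefore
$$
\tilde h_{(a,\sigma)}=\xi_{(a,\sigma)}+\mathcal O(\delta),\qquad\text{where}\quad\xi_{(a,\sigma)}=u_{ac}+(1-\sigma)e_{ac}.
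$$
This proves (1).

\smallskip
\emph{Proof of (2).} We must bound $\omega$ from below. For large $n$ we have $\varepsilon m\le1$, so \eqref{eq:g} and Theorem \ref{thm:avg} give
\begin{equation}\label{eq:low}
\|Rh'\|_\infty\le2\|h-h'\circ\Gamma\|_\infty\le4\omega.
\end{equation}
For $w\in V_{(c,0)}$ define
$$
S_w=\sum_{x\sim w}(\xi_{\Gamma(x)}-\bar\xi),\qquad\bar\xi=\sum_bM_{cb}\big(p_{bc}\xi_{(b,1)}+(1-p_{bc})\xi_{(b,0)}\big).
$$
By \eqref{eq:rows}, $S_w/\deg w=\sum_{j\ne0}P(w,V_j)\xi_j-\bar\xi=\mathcal O(\delta)$. Neither chain can enter the target in one step from the block $(c,0)$. So in $Rh'(w)$ we may replace $h'$ by $\tilde h$, and then $\tilde h$ by $\xi$ at a cost of $\mathcal O(\delta^2)$. For $w,w'\in V_{(c,0)}$ this yields
\begin{equation}\label{eq:S}
Rh'(w)-Rh'(w')=\frac{S_w-S_{w'}}{nd_c}+\mathcal O(\delta^2).
\end{equation}

To find a large difference $S_w-S_{w'}$, we condition only on the edges at $v$. Outside an event of exponentially small probability, all $2k$ blocks have linear size. Choose $U\subset V_{(c,0)}$ with $|U|=\lfloor\sqrt n\rfloor$. For $w\in U$, let $\tilde S_w$ be the sum defining $S_w$ restricted to $x\notin U$. Then $S_w-\tilde S_w=\mathcal O(\sqrt n)$.

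The variables $\tilde S_w$, $w\in U$, involve disjoint sets of edges, and they are conditionally independent and identically distributed. Each is a sum of independent bounded terms. Its variance $s_n^2$ has order $n$, because one of $\xi_{(c,0)}$ and $\xi_{(c,1)}$ differs from $\bar\xi$ by at least $e_{cc}/2$. By the Berry--Esseen theorem, for either sign and all large $n$, the conditional law satisfies
$$
\PP\Big(\pm(\tilde S_w-\E\tilde S_w)\ge s_n\sqrt{\tfrac12\log n}\Big)\ge n^{-1/4-o(1)}-\mathcal O(n^{-1/2})\ge n^{-1/3}.
$$
Both deviations therefore occur within $U$, except with probability at most $2\exp(-\lfloor\sqrt n\rfloor n^{-1/3})$.

A union bound shows that, with high probability, for every $v$ there are $w,w'\in V_{(c,0)}$ for which $S_w-S_{w'}$ is at least a positive constant times $\sqrt{n\log n}$. Intersect this event with the one on which \eqref{eq:rows} holds. Then \eqref{eq:low} and \eqref{eq:S} give $\omega\ge c_0\delta$ for every $v$.
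\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} A. Abiad, Y. Nishimura. An algebraic-combinatorial framework for finding the average hitting times in graphs with high regularity. arXiv:2605.11812.

\bibitem{AB} D. Aldous, M. Brown. Inequalities for rare events in time-reversible Markov chains I. In Stochastic Inequalities, IMS Lecture Notes Monogr. Ser. 22 (1992), 1--16.

\bibitem{AWZ} D. Aristoff, R. J. Webber, D. M. Zuckerman. Markov state models revisited: principles and algorithms for unbiased observables. arXiv:2607.19452.

\bibitem{Ci} P. G. Ciarlet. The finite element method for elliptic problems. North-Holland, 1978.

\bibitem{GJS} B. Granet, F. Joos, J. Schrodt. Hitting times in the binomial random graph. arXiv:2405.10756.

\bibitem{HTZ} B. Hu, L. Taylor, Z. Zhang. Harmonic-mean aggregation of continuous-time Markov chains with reachability error bounds. arXiv:2611.21402.

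\bibitem{KS} J. G. Kemeny, J. L. Snell. Finite Markov chains. Van Nostrand, 1960.

\bibitem{LP} D. Levin, Y. Peres. Markov chains and mixing times. Second edition, American Mathematical Society, 2017.

\bibitem{LLS} N. Lin, Y. Liu, A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.

\bibitem{LSZ} N. Lin, A. Smith, Y. Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

\bibitem{LT} M. L\"owe, S. Terveer. Spectral properties of the stochastic block model and their application to hitting times of random walks. arXiv:2401.07896.

\bibitem{MZ} J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. Israel J. Math. 27 (1977), 252--276.

\bibitem{MS} F. Michel, M. Siegle. Formal error bounds for the state space reduction of Markov chains. arXiv:2403.07618.

\bibitem{OC} C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. 65 (1993), 109--120.

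\bibitem{O} A. Ottolini. Hitting times in the stochastic block model. arXiv:2402.09624.

\bibitem{OS} A. Ottolini, S. Steinerberger. Concentration of hitting times in Erd\H{o}s--R\'enyi graphs. arXiv:2304.04289.

\bibitem{Sch} P. J. Schweitzer. Perturbation theory and finite Markov chains. J. Appl. Probab. 5 (1968), 401--413.

\end{thebibliography}
\end{document}
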